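# A Sharp Lower Bound for Honest Design-Conditional Inference in Generalized Linear Models with $p<n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined de-biased lasso of Xia, Nan and Li (2021) attaches the inverse-Hessian standard error to any linear combination of coefficients in a very sparse generalized linear model. We ask how tight a confidence bound can be at a sparse parameter if it must keep its coverage, conditionally on the design, when sparsity fails. We assume a canonical link, bounded linear predictors, and $p<n$ bounded sub-Gaussian covariates with a well-conditioned Gram matrix and leverages bounded away from one. The ratio $p/n$ need not vanish. We prove a lower bound in which the inverse Fisher information is replaced by the value of a convex program over positive semidefinite matrices. We attain this bound, constant included, at parameters with at most $n^{1/2-\eta}$ non-zero entries. It exceeds the inverse-Hessian variance to first order, for at least one endpoint, exactly when a weighted average of leverage times squared skewness does not vanish. Honesty is therefore free in linear regression and when $p=o(n)$, but not in general in logistic or Poisson regression with $p\asymp n$. If the leverages stay below an explicit threshold, the optimal procedure also has unconditional coverage without any sparsity.

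**Keywords:** adaptive confidence intervals, Bhattacharyya bound, de-biased lasso, efficiency, proportional asymptotics

## 1 Introduction

Joint analyses of genetic variants often use a number of covariates $p$ that is a sizeable fraction of the sample size $n$. Xia, Nan and Li (2021), for example, fit a logistic model with 108 coefficients to 297 non-smokers from a lung cancer study. Their refined de-biased lasso corrects the lasso with the exact inverse of the Hessian. They prove asymptotic normality for every linear combination when $p^2/n\to0$ and $s_0\log(p)(p/n)^{1/2}\to0$, where $s_0$ counts the non-zero coefficients, and they ask for weaker conditions.

In linear regression their estimator is least squares, so its interval needs no sparsity. One may hope that an equally short interval can be made robust to failures of sparsity in other generalized linear models (GLMs). This matters in genetics, where many small effects may accompany a few large ones.

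One body of work constructs de-biased intervals under sparsity (van de Geer et al., 2014; Javanmard and Montanari, 2014; Guo et al., 2021). The corresponding lower bounds either concern rates (Cai and Guo, 2017; Xie and Huang, 2026) or are of Cramér–Rao type (Janková and van de Geer, 2018).

A second body of work dispenses with sparsity. The jackknife is valid when $p^{3/2}$ is somewhat smaller than $n$ (Lin et al., 2024), and Sur and Candès (2019) treat $p\asymp n$ for Gaussian covariates. These results do not identify the shortest valid interval. The closest optimality theory is that of Armstrong and Kolesár (2018), who find exactly optimal one-sided bounds in Gaussian linear models with convex parameter sets. We use their criterion, the distribution of the excess length. We know of no counterpart for non-Gaussian GLMs with $p\asymp n$.

We provide one, for coverage conditional on the design and under the design and boundedness conditions of Section 3.

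1. Every honest upper or lower confidence bound obeys a Gaussian envelope with a variance $\sigma_+^2$ or $\sigma_-^2$, defined in (3). Both are at least the inverse-Hessian variance $\sigma^2$.
2. A de-biased lasso with one added quadratic term attains the envelope when $s_0\le n^{1/2-\eta}$.
3. At such parameters, an honest interval that behaves like the refined de-biased lasso interval exists if and only if a weighted average of leverage times squared skewness tends to zero.

The cause is a dense perturbation that moves each linear predictor by about $n^{-1/4}$. Through the curvature of the link, it shifts the fit by about $n^{-1/2}$. When $p\asymp n$, such a perturbation can be measured only with non-negligible noise, and an honest procedure must absorb that noise.

Section 2 defines the bound and the procedure. Section 3 states the theorems, Section 4 evaluates an example, and Section 5 discusses limitations. Proofs are in the Appendix.

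## 2 Method

### 2.1 Background and set-up

We write $\|\cdot\|_q$ for vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A symmetric matrix has spectral decomposition $M=M_+-M_-$ with $M_\pm\succeq0$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, $z_r=\Phi^{-1}(1-r)$, and $\ell=\log n$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

The $n\times p$ design $X$ has rows $x_i^T$, and an intercept counts as a column. Its hat matrix is $H=X(X^TX)^{-1}X^T$, with leverages $h_i=H_{ii}$. Given $X$, the responses are independent with densities
$$\exp\{y\,x_i^T\xi-b(x_i^T\xi)\}$$
with respect to a fixed measure. We assume that $b$ is finite on $\mathbb R$ and $b''>0$, as in logistic, Poisson and unit-variance Gaussian regression. The target is $\alpha^T\xi$.

A possibly randomized upper bound $U$ is *honest over $\Xi$ at level $1-r$* if
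$$\inf_{\xi\in\Xi}P_\xi(\alpha^T\xi\le U\mid X)\ge1-r-o_P(1).\tag{1}$$
Honest lower bounds and intervals are defined in the same way.

Fix constants $B>c_0>0$ and $\eta\in(0,1/2)$, and an integer $1\le s\le n^{1/2-\eta}$. Put $\epsilon_n=n^{-1/4}\ell^2$ and
$$\mathcal N(\xi^*)=\{\xi:\|X(\xi-\xi^*)\|_\infty\le\epsilon_n\}.$$
The *nearly sparse* class $\Xi_0$ is the union of the sets $\mathcal N(\xi^*)$ over $s$-sparse $\xi^*$ with $\|X\xi^*\|_\infty\le B-c_0$.

For a larger class, let $d_2(\xi)$ and $d_\infty(\xi)$ be the minima of $\|\xi-\xi^*\|_2$ and $\|X(\xi-\xi^*)\|_\infty$ over $s$-sparse $\xi^*$, and set
$$\Xi_1=\big\{\xi:\ \|X\xi\|_\infty\le B,\ \ d_\infty(\xi)\le\max\{\ell\,d_2(\xi),\epsilon_n\}\big\}.$$
This class imposes no sparsity. Apart from boundedness, it only prevents the non-sparse part of the linear predictor from concentrating on a few subjects.

### 2.2 A one-sided variance bound

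At a parameter $\xi$, let $k_{ji}=b^{(j)}(x_i^T\xi)$ be the $j$th cumulant of $y_i$, and let $e_i=y_i-k_{1i}$. The information matrix is $\mathcal I=\sum_ik_{2i}x_ix_i^T$. For $\theta=(m,\Gamma)$, with $m\in\mathbb R^p$ and $\Gamma$ symmetric, we always write $v=Xm$ and $A=X\Gamma X^T$. The statistic
$$S_\xi(\theta)=v^Te+\tfrac12\Big(e^TAe-\sum_ik_{2i}A_{ii}\Big)$$
has mean zero and variance
$$V(\theta)=\sum_i\big(k_{2i}v_i^2+k_{3i}v_iA_{ii}+\tfrac14k_{4i}A_{ii}^2\big)+\tfrac12\operatorname{tr}(\mathcal I\Gamma\mathcal I\Gamma).\tag{2}$$
With the cumulants evaluated at the true parameter $\xi^0$, define
$$\sigma_\pm^2=\max_{m\in\mathbb R^p,\ \Gamma\succeq0}\{\pm2\alpha^Tm-V(m,\Gamma)\}.\tag{3}$$
Let $\sigma_{\pm,d}^2$ be the maximum over diagonal $\Gamma\succeq0$. Taking $\Gamma=0$ gives $\sigma^2=\alpha^T\mathcal I^{-1}\alpha$, the variance estimated by Xia, Nan and Li. Hence $\sigma\le\sigma_{\pm,d}\le\sigma_\pm$.

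With unrestricted $\Gamma$, (3) would be the second-order bound of Bhattacharyya (1946) for unbiased estimation. Here $\Gamma$ is the covariance of a random perturbation of $\xi^0$, which explains the constraint and allows $\sigma_+\ne\sigma_-$. Second-order scores also appear in heterogeneity tests (Chesher, 1984) and higher-order influence functions (Robins et al., 2008).

The optimality conditions for $\sigma_+$ involve the maps
$$
\begin{aligned}
\omega(\theta)_i&=k_{3i}v_i+\tfrac12k_{4i}A_{ii}, &
M(\omega)&=\mathcal I^{-1/2}X^T\operatorname{diag}(\omega)X\mathcal I^{-1/2},\\
\mathsf G(\omega)&=\mathcal I^{-1/2}M(\omega)_-\,\mathcal I^{-1/2}, &
\mathsf m(\Gamma)&=\mathcal I^{-1}\Big(\alpha-\tfrac12\sum_ik_{3i}A_{ii}x_i\Big).
\end{aligned}\tag{4}
$$

### 2.3 An honest de-biased lasso

We construct the upper bound. Applying the construction to $-\alpha$ gives the lower bound.

**Step 1: pilot.** Let $\tau=n^{\eta/4}$ and $\tilde y_i=y_i+\tau\zeta_i$, with independent standard Laplace variables $\zeta_i$. With $\lambda=\tau\ell n^{-1/2}$, minimize
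$$n^{-1}\sum_i\{b(x_i^T\xi)-\tilde y_ix_i^T\xi\}+\lambda\|\xi\|_1\quad\text{subject to }\|X\xi\|_\infty\le B.$$
Keep the $s$ entries of largest magnitude, set the rest to zero, and call the result $\hat\xi$.

Given $\tilde y$, the responses again follow independent exponential families with natural parameters $x_i^T\xi$. The $i$th base measure is multiplied by $\exp\{(|\tilde y_i|-|y-\tilde y_i|)/\tau\}$; let $b_i$ be its cumulant function. This way of splitting data follows Tian and Taylor (2018) and Leiner et al. (2025).

**Step 2: correction.** Use the cumulants $\hat k_{ji}=b_i^{(j)}(x_i^T\hat\xi)$ in (2)–(4). Let $\hat\theta=(\hat m,\hat\Gamma)$ be the maximizer for the plus sign in (3), with value $\hat\sigma_+^2$. Clip the entries of $\omega(\hat\theta)$ to $[-\ell^2/n,\ell^2/n]$ to obtain $\omega^\circ$. Put $\tilde\Gamma=\mathsf G(\omega^\circ)$ and $\tilde m=\mathsf m(\tilde\Gamma)$, with corresponding $\tilde v$ and $\tilde A$. With $\hat e_i=y_i-\hat k_{1i}$, define
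$$\tilde S=\tilde v^T\hat e+\tfrac12\Big(\hat e^T\tilde A\hat e-\sum_i\hat k_{2i}\tilde A_{ii}\Big),\qquad \hat U=\alpha^T\hat\xi+\tilde S+z_r\hat\sigma_+.\tag{5}$$
When $\tilde\Gamma=0$, the correction $\tilde S$ is the Newton step of the refined de-biased lasso, taken in the conditional model.

**Step 3: checks.** Set $\hat U=+\infty$ unless all of the following hold:

- (C1) $\|X\hat\xi\|_\infty\le B$;
- (C2) $\|\omega(\hat\theta)-\omega^\circ\|_2+\|X\hat m\|_\infty\le n^{-1/2-\eta/10}$;
- (C3) $T:=\sum_{i\ne j}H_{ij}\hat e_i\hat e_j\le n^{1/2}\ell$.

Check (C3) tests the fit of the pilot, in the spirit of Nickl and van de Geer (2013). Both optimization problems are convex.

## 3 Theoretical results

**Assumption 1.** The rows $x_i$ are independent and identically distributed. Their entries and their sub-Gaussian norm $\|x_i\|_{\psi_2}$ are bounded by a constant $K$.

**Assumption 2.** We have $p<n$. With probability tending to one, $\lambda_{\min}(X^TX/n)\ge c_0$ and $\max_ih_i\le1-c_0$.

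**Assumption 3.** The vector $\xi^0$ is non-random and $|x_i^T\xi^0|\le B-c_0$ almost surely. Either $\alpha$ is a non-random unit vector, or the model has an intercept and $\alpha=\bar x=n^{-1}\sum_ix_i$.

Under the design conditions of Xia, Nan and Li, Assumption 2 holds whenever $p/n$ is below a small constant, because $h_i\le K^2p/\lambda_{\min}(X^TX)$. No structure is imposed on the inverse information matrix.

**Theorem 1 (lower bound).** *Let Assumptions 1–3 hold, and fix $r\in(0,1)$ and $t>0$.*

*(i) Every upper bound $U$ that is honest over $\mathcal N(\xi^0)$ at level $1-r$ satisfies*
$$P_{\xi^0}(U<\alpha^T\xi^0+t\sigma_+\mid X)\le\Phi(t-z_r)+o_P(1).\tag{6}$$

*(ii) Let $s_1/n^{1/2}\to\infty$. If $U$ is only honest over $\{\xi\in\mathcal N(\xi^0):\|\xi-\xi^0\|_0\le s_1\}$, then (6) holds with $\sigma_{+,d}$ in place of $\sigma_+$.*

*The same statements hold for lower bounds, with $\sigma_-$ and $\sigma_{-,d}$.*

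Let $w_-$ and $w_+$ be the minimum and maximum of $b''$ on $[-B,B]$, and put $h_*=4w_-w_+/(w_-+w_+)^2$. For logistic regression with $B=3$, $h_*\approx0.52$.

**Theorem 2 (attainment).** *Let Assumptions 1–3 hold, with $s\le n^{1/2-\eta}$.*

*(i) If $\|\xi^0\|_0\le s$, then*
$$\sup_t\big|P_{\xi^0}(\hat U<\alpha^T\xi^0+t\sigma_+\mid X)-\Phi(t-z_r)\big|=o_P(1).$$

*(ii) The bound $\hat U$ is honest over $\Xi_0$ at level $1-r$.*

*(iii) If also $\max_ih_i\le h_*-c_0$ with probability tending to one, then $\hat U$ is honest over $\Xi_1$. Moreover, $P_\xi(\alpha^T\xi\le\hat U)\ge1-r-o(1)$ uniformly over all non-random $\xi$, sparse or not, with $|x_i^T\xi|\le B$ almost surely.*

For sparse $\xi^0$ and large $n$, we have $\mathcal N(\xi^0)\subset\Xi_0\subset\Xi_1$. Thus (6) is exact, simultaneously for all $t>0$.

To compare $\sigma_\pm$ with $\sigma$, let $\gamma_i=k_{3i}/k_{2i}^{3/2}$ be the skewness of $y_i$ at $\xi^0$. The share of subject $i$ in $\sigma^2$ is $\pi_i=k_{2i}(x_i^T\mathcal I^{-1}\alpha)^2/\sigma^2$, and these shares sum to one. Define
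$$\rho=\sum_i\pi_i\gamma_i^2h_i,\qquad \omega_i^0=k_{3i}\,x_i^T\mathcal I^{-1}\alpha,\qquad M_0=M(\omega^0).$$

**Theorem 3 (size of the excess).** *Let Assumptions 1–3 hold. With probability tending to one,*

*(i) $\sigma_\pm^2-\sigma^2=\tfrac12\|(M_0)_\mp\|_F^2\,\{1+O(\max_ih_i)\}$, where the factor in braces lies in $[c,C]$;*

*(ii) $c\rho^2-o_P(1)\le(\sigma_+^2+\sigma_-^2)/\sigma^2-2\le C\rho$.*

*Suppose further that $\|\xi^0\|_0\le s$. Then:*

*(iii) The condition $\rho=o_P(1)$ is necessary and sufficient for the existence of an interval $[L,U]$, honest over $\Xi_0$ at level $1-r$, for which the conditional laws of $(U-\alpha^T\xi^0)/\sigma$ and $(\alpha^T\xi^0-L)/\sigma$ under $\xi^0$ both converge in probability to $N(z_{r/2},1)$.*

**Remark 1.** The limits in (iii) are those of a correctly centred Wald interval with the inverse-Hessian standard error. We always have $\rho\le Cp/n$. Suppose that $\|x_i\|_2^2\ge cp$ and $|\gamma_i|\ge c$ for all $i$. The second condition holds in Poisson regression, and in logistic regression with case probabilities bounded away from $1/2$. Then $\rho\asymp p/n$ for every $\alpha$, so Wald behaviour is compatible with honesty exactly when $p=o(n)$.

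**Remark 2.** Xia, Nan and Li observe that exact Hessian inversion covers better than regularized inversion, at some cost in variance. Since $\sigma_{\pm,d}\ge\sigma$, Theorem 1(ii) shows that this cost is unavoidable once conditional coverage is required beyond sparsity of order $n^{1/2}$.

## 4 An explicit example

**Corollary 4.** *Let Assumptions 1–3 hold with $\alpha=\bar x$. Suppose that all slopes in $\xi^0$ are zero and that $\max_i|h_i-\kappa|=o_P(1)$ for some $\kappa\in(0,1)$. Let the responses have fixed skewness $\gamma>0$ and excess kurtosis $\gamma_4$. Then, with probability tending to one, $\sigma_+=\sigma$ and $\sigma_{-,d}\ge(1+c)\sigma$. Moreover,*
$$\frac{\sigma_-^2}{\sigma^2}\ \xrightarrow{P}\ 1+\frac{\kappa\gamma^2}{2+\kappa(\gamma_4-\gamma^2)}.$$

The target here is the intercept after centring the covariates. For responses with mean $\mu$, the limit equals
$$1+\frac{\kappa}{2\mu}\quad\text{(Poisson)},\qquad 1+\frac{\kappa}{1-\kappa}\cdot\frac{(1-2\mu)^2}{2\mu(1-\mu)}\quad\text{(logistic, }\mu<1/2).$$
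In the Poisson case, the excess is half the number of covariates per expected event.

For a sense of scale, take $\kappa=108/297$ and $\mu=56/297$, the proportions among the non-smokers mentioned in Section 1. The logistic factor is then $1.72$. This is an evaluation of the formula in an idealized design, not a reanalysis of those data.

## 5 Concluding remarks

When $p\asymp n$, the inverse Hessian generally understates the variance required for honest design-conditional inference. At sparse parameters, (3) gives the correct value.

The lower bound concerns coverage conditional on $X$. A procedure that exploits the covariate distribution and only claims unconditional coverage is not subject to it. The procedure (5) is designed to be informative near sparse parameters, and it returns a trivial bound when it detects a poor fit. We have not studied its finite-sample behaviour.

Finally, Theorem 1 also applies to conditional coverage over the whole set $\{\xi:\|X\xi\|_\infty\le B\}$. We do not claim that its constant is attained there, because perturbations concentrated on a few subjects may cost more.

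## Appendix: Technical proofs

### A.1 Lemmas

Call $X$ *regular* if it satisfies the inequalities of Assumption 2 and
$$\|X\|\le Cn^{1/2},\qquad \|X\delta\|_4\le Cn^{1/4}\|\delta\|_2\ \text{ for all $2s$-sparse }\delta.\tag{S1}$$
Designs are regular with probability tending to one. The first bound is standard for sub-Gaussian rows. For the second, fix a unit vector $\delta$. The independent variables $|x_i^T\delta|$ are stochastically dominated by $C(1+|N_i|)$, with $N_i$ standard normal. Gaussian concentration bounds the failure probability by $\exp(-n^{1/2}/2)$. A union bound over $1/2$-nets, with at most $(5p)^{2s}$ points in total, completes the argument.

On regular designs, $\|\alpha\|_2\asymp1$ and $h_i\asymp\|x_i\|_2^2/n$. Write
$$|\theta|^2=\|v\|_2^2+\|A\|_F^2,\qquad F(\theta)=2\alpha^Tm-V(\theta).$$

**Lemma S1.** *Let $X$ be regular. Let $k_{2i},k_{3i},k_{4i}$ be bounded cumulants of any distributions, with $k_{2i}\ge c$. Consider maximizing $F$ over $\Gamma\succeq0$, or over diagonal $\Gamma\succeq0$.*

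*(a) $\sum_iA_{ii}^2\le(\max_ih_i)\|A\|_F^2$ and $V(\theta)\asymp|\theta|^2$.*

*(b) There is a unique maximizer $\theta^*$. It satisfies $\alpha^Tm^*=V(\theta^*)=F(\theta^*)\asymp n^{-1}$, and $F(\theta^*)-F(\theta)\ge V(\theta^*-\theta)$ for feasible $\theta$.*

*(c) The map $\omega\mapsto(\mathsf m(\mathsf G(\omega)),\mathsf G(\omega))$ is $C$-Lipschitz from $\|\cdot\|_2$ to $|\cdot|$. Also,*
$$\|X\mathsf G(\omega)X^T\|\le C\|\omega\|_\infty,\qquad X^T\operatorname{diag}(\omega)X+\mathcal I\,\mathsf G(\omega)\,\mathcal I\succeq0.$$

*(d) In the full program, $m^*=\mathsf m(\Gamma^*)$ and $\Gamma^*=\mathsf G(\omega(\theta^*))$. In both programs, $\|A^*\|\le C\|\omega(\theta^*)\|_\infty$.*

*Proof.* (a) Since $HA=A$, the Cauchy–Schwarz inequality gives $A_{ii}^2\le h_i\sum_jA_{ji}^2$. Next,
$$V(\theta)=\sum_i\operatorname{Var}\big(v_ie_i+\tfrac12A_{ii}e_i^2\big)+\tfrac12\sum_{i\ne j}k_{2i}k_{2j}A_{ij}^2.\tag{S2}$$
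As $\max_ih_i\le1-c_0$, this gives $V\ge c\|A\|_F^2$. The triangle inequality in $L^2$ gives $c\|v\|_2\le V^{1/2}+C\|A\|_F$. The upper bound on $V$ follows from (2).

(b) The function $F$ is a strictly concave quadratic on a closed convex cone. Scaling $\theta^*$ gives the equalities, and first-order optimality gives the last inequality. Moreover, $F(\theta^*)\ge\alpha^T\mathcal I^{-1}\alpha\ge c/n$ and $c|\theta^*|^2\le\alpha^Tm^*\le Cn^{-1/2}|\theta^*|$.

(c) Use $\|X\mathcal I^{-1/2}\|\le C$ and the fact that $M\mapsto M_-$ is 1-Lipschitz in Frobenius norm. The last matrix equals $\mathcal I^{1/2}M(\omega)_+\mathcal I^{1/2}$.

(d) Stationarity in $m$ gives $m^*=\mathsf m(\Gamma^*)$. With $\omega=\omega(\theta^*)$, the gradient of $V$ in $\Gamma$ is
$$G=X^T\operatorname{diag}(\omega)X+\mathcal I\Gamma^*\mathcal I.$$
In the full program, $G\succeq0$ and $G\Gamma^*=0$. So $M(\omega)=\mathcal I^{-1/2}G\mathcal I^{-1/2}-\mathcal I^{1/2}\Gamma^*\mathcal I^{1/2}$ is a difference of positive semidefinite matrices with product zero. This identifies $M(\omega)_-$, and (c) bounds $\|A^*\|$.

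In the diagonal program, $\Gamma_{jj}^*>0$ implies $G_{jj}=0$. Hence $\mathcal I_{jj}^2\Gamma_{jj}^*\le K^2n\|\omega\|_\infty$. Since $\mathcal I_{jj}\ge cn$, the same bound follows. ∎

**Lemma S2.** *Use the cumulants at $\xi^0$. In both programs, with probability tending to one,*
$$\|v^*\|_\infty+\|\omega(\theta^*)\|_\infty+\|A^*\|\le C\ell/n.$$

*Proof.* By Lemma S1(b), on regular designs $\theta^*$ lies in the non-random compact convex set $\mathcal K$ of feasible points with $\|m\|_2\le C/n$ and $\|\Gamma\|_F\le Cn^{-3/2}$.

First let $\alpha$ be non-random. Let $F^{(i)}$ be the objective with subject $i$ deleted, and let $\theta^{(i)}$ be its maximizer over $\mathcal K$ of smallest Euclidean norm. By (S2), $F=F^{(i)}-\Delta_i$, where
$$0\le\Delta_i(\theta)\le C\{(x_i^Tm)^2+\|X\Gamma x_i\|_2^2\}.$$

The point $\theta^{(i)}$ is independent of $x_i$. For fixed $P\succeq0$, the sub-exponential norm of $x_i^TPx_i$ is at most $C\operatorname{tr}P$. Therefore, with probability tending to one, for all $i$,
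$$(x_i^Tm^{(i)})^2+\|X\Gamma^{(i)}x_i\|_2^2\le C\ell/n^2+Cn\ell\|\Gamma^{(i)}\|_F^2\le C\ell/n^2.\tag{S3}$$
Lemma S1(b) now gives
$$c|\theta^*-\theta^{(i)}|^2\le F(\theta^*)-F(\theta^{(i)})\le\Delta_i(\theta^{(i)})\le C\ell/n^2.$$
Together with (S3), this yields $|v_i^*|+A_{ii}^*\le C\ell/n$. Lemma S1(d) completes the proof.

If $\alpha=\bar x$, also delete $x_i/n$ from $\alpha$ in $F^{(i)}$. This adds at most $2|\theta^*-\theta^{(i)}|/n$ to the upper bound in the last display, which does not change the conclusion. ∎

**Lemma S3.** *Let $e_i$ be independent and centred, with bounded eighth moments. Suppose that $\|v\|_2+\|A\|_F=O(1)$ and $\|v\|_\infty+\ell\|A\|\to0$. Then the Wasserstein-1 distance between $S=v^Te+\frac12(e^TAe-Ee^TAe)$ and $N(0,\operatorname{Var}S)$ tends to zero.*

*Proof.* Let $R$ be the strictly lower triangular part of $A$. Triangular truncation satisfies $\|R\|\le C\ell\|A\|$ (Kwapień and Pełczyński, 1970). Write $S=\sum_iD_i$ with martingale differences
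$$D_i=f_i+e_i(Re)_i,\qquad f_i=v_ie_i+\tfrac12A_{ii}(e_i^2-Ee_i^2).$$
Then $\sum_iED_i^4\le C(\|v\|_\infty^2+\|A\|^2)\to0$. The sum of conditional variances is
$$\sum_i\{Ef_i^2+2E(f_ie_i)(Re)_i+Ee_i^2\,(Re)_i^2\},$$
whose variance is at most $C\|R\|^2\to0$. Apply the martingale central limit theorem along subsequences on which $\operatorname{Var}S$ converges. Bounded second moments turn weak convergence into Wasserstein-1 convergence. ∎

### A.2 Proof of Theorem 1

We condition on $X$. It suffices to argue along regular designs on which Lemma S2 holds and the error in (1) is bounded by a non-random null sequence.

**Part (i).** Fix $t'>t$ and put $\theta=(m,\Gamma)=t'\theta^*/\sigma_+$. Then
$$\alpha^Tm=t'\sigma_+,\qquad V(\theta)=t'^2,\qquad \|v\|_\infty+\|A\|\le C\ell n^{-1/2}.\tag{S4}$$
Let $\psi(y)$ be the probability, given $y$, that $U<\alpha^T\xi^0+t\sigma_+$, and let $f(\xi)=E_\xi\psi$. Differentiating the likelihood twice gives the exact identity
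$$m^T\nabla f(\xi)+\tfrac12\operatorname{tr}\{\Gamma\nabla^2f(\xi)\}=E_\xi\{\psi S_\xi(\theta)\}.\tag{S5}$$

Uniformly over $\xi\in\mathcal N(\xi^0)$, the variance of $S_\xi(\theta)$ is $t'^2+O(\epsilon_n)$. By Lemma S3, it can be coupled to a standard normal $N$ with $E|S_\xi(\theta)-t'N|=o(1)$, again uniformly. Put $J=\varphi\circ\Phi^{-1}$, a concave non-negative function on $[0,1]$. The Neyman–Pearson lemma gives $|E\psi N|\le J(E\psi)$ for every $[0,1]$-valued $\psi$. Thus
$$E_\xi\{\psi S_\xi(\theta)\}\ge-t'J(f(\xi))-o(1)\quad\text{on }\mathcal N(\xi^0).\tag{S6}$$

Let $(\xi_a)_{0\le a\le1}$ be a Brownian motion started at $\xi^0$, with drift $m$ and covariance $\Gamma$, stopped on leaving $\mathcal N(\xi^0)$. By (S4), each linear predictor has drift and variance at most $C\ell n^{-1/2}$. A maximal inequality and a union bound show that stopping has probability $o(1)$.

Also $\alpha^T\Gamma\alpha\le C\|A\|/n=o(\sigma_+^2)$. Hence $\alpha^T\xi_1\ge\alpha^T\xi^0+t\sigma_+$ with probability tending to one. For $g(a)=Ef(\xi_a)$, honesty therefore gives $g(1)\le r+o(1)$.

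Dynkin's formula, (S5), (S6) and Jensen's inequality give
$$g'(a)\ge-t'J(g(a))-o(1)\quad\text{for almost every }a.\tag{S7}$$
Differential inequalities involving $J$ are familiar from Gaussian isoperimetry (Bakry and Ledoux, 1996).

Suppose that $g(0)\ge\Phi(t'-z_r+2\varepsilon)$ for a fixed $\varepsilon>0$. For large $n$, $g$ must descend from this level to $\Phi(-z_r+\varepsilon)$ within unit time. Between the two levels $J(g)$ is bounded below, so (S7) gives $(\Phi^{-1}\circ g)'\ge-t'-o(1)$ there. The required descent in $\Phi^{-1}\circ g$ is $t'+\varepsilon$, a contradiction. Letting $\varepsilon\downarrow0$ and $t'\downarrow t$ proves (6).

**Part (ii).** Use the diagonal maximizer, so that (S4) holds with $\sigma_{+,d}$. The vectors $n^{1/2}m$ and $(n\Gamma_{jj})_j$ have bounded Euclidean norms. Choose $\varepsilon=\varepsilon(n)\to0$ with $n^{1/2}/\varepsilon^2=o(s_1)$. Replace the Brownian motion by the process whose $j$th coordinate jumps by $\pm\varepsilon n^{-1/2}$ at rates
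$$\lambda_j^\pm=\frac{n\Gamma_{jj}}{2\varepsilon^2}+\frac{n^{1/2}(m_j)_\pm}{\varepsilon}.$$
The total rate is $O(n^{1/2}/\varepsilon^2)$, so with probability tending to one at most $s_1$ coordinates change.

The process has drift $m$ and covariance $\Gamma+\varepsilon n^{-1/2}\operatorname{diag}(|m_j|)$. Thus the target has variance $o(1/n)$. Each linear predictor has variance and jumps of size $O(n^{-1/2})$, so Freedman's inequality shows that stopping has probability $o(1)$. Again $g(1)\le r+o(1)$.

It remains to compare generators. Fix $\xi\in\mathcal N(\xi^0)$. Let $L_j(z)$ be the likelihood ratio for adding $zn^{-1/2}$ to coordinate $j$. For large $n$, it extends holomorphically to $|z|\le1$. Define $\mathcal T(z):\mathbb C^p\to L^2(P_\xi)$ by
$$\mathcal T(z)w=\sum_jw_j\{L_j(z)-1\}.$$
The Gram matrix of the variables $L_j(z)-1$ has entries $\exp(\Lambda_{jk})-1$, where
$$\Lambda=\sum_{q,q'\ge1}\frac{z^q\bar z^{q'}}{q!\,q'!}Z_q^T\operatorname{diag}\{b^{(q+q')}(x_i^T\xi)\}Z_{q'},\qquad Z_q=(x_{ij}^q\,n^{-q/2})_{ij}.$$
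Here $\|Z_1\|\le C$, and $\|Z_q\|\le K^qn^{1-q/2}$ for $q\ge2$. Analyticity gives $|b^{(q)}|\le q!\,C^q$ on $[-B,B]$. Hence $\|\Lambda\|\le C$. The spectral norm is submultiplicative under entrywise products, so $\|\mathcal T(z)\|^2\le e^{\|\Lambda\|}-1\le C$.

Since $\mathcal T(0)=0$, Cauchy's estimates give, in operator norm,
$$\frac{\mathcal T(\pm\varepsilon)}{\varepsilon}=\pm\mathcal T'(0)+O(\varepsilon),\qquad\frac{\mathcal T(\varepsilon)+\mathcal T(-\varepsilon)}{\varepsilon^2}=\mathcal T''(0)+O(\varepsilon).$$
Consequently $\sum_{j,\pm}\lambda_j^\pm\{L_j(\pm\varepsilon)-1\}=S_\xi(\theta)+O(\varepsilon)$ in $L^2(P_\xi)$, uniformly in $\xi$. The new generator applied to $f$ therefore differs from (S5) by $O(\varepsilon)$. So (S7) holds, and the proof ends as before.

Replacing $\alpha$ by $-\alpha$ gives the statements for lower bounds. ∎

### A.3 Proof of Theorem 2

Work along regular designs on which Lemma S2 holds. The logarithm of the factor multiplying the $i$th base measure is at most $|y|/\tau$ in absolute value. All exponential moments are finite, so for each fixed $j$,
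$$\sup_{[-B,B]}|b_i^{(j)}-b^{(j)}|\le C/\tau\tag{S8}$$
uniformly in $i$ and $\tilde y$. Under (C1), Lemma S1 therefore applies with the cumulants $\hat k_{ji}$.

**The pilot.** Let $\xi\in\mathcal N(\xi^*)$, where $\xi^*$ is $s$-sparse and $\|X\xi^*\|_\infty\le B-c_0$. Bernstein's inequality gives $\|X^T(\tilde y-E_\xi y)/n\|_\infty\le\lambda/2$ with probability tending to one, uniformly in $\xi$. Also,
$$\|X^T(E_\xi y-E_{\xi^*}y)/n\|_2\le C\|X(\xi-\xi^*)\|_\infty.$$
The loss is strongly convex on its constraint set. If $D$ is the minimizer minus $\xi^*$, comparison of the objective values yields
$$c\|D\|_2^2\le\big\{\tfrac32s^{1/2}\lambda+C\|X(\xi-\xi^*)\|_\infty\big\}\|D\|_2.$$
Keeping the $s$ largest entries at most doubles the error. Thus
$$\|\hat\xi-\xi^*\|_2\le C\{n^{-1/4-\eta/4}\ell+\|X(\xi-\xi^*)\|_\infty\}.\tag{S9}$$

**An expansion.** Condition also on $\tilde y$, and suppose that (C1) and (C2) hold. Let the true parameter satisfy $\|X\xi\|_\infty\le B$ and
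$$\xi\in\mathcal N(\xi^*),\quad\|\hat\xi-\xi^*\|_2\le C\epsilon_n\quad\text{for some $s$-sparse }\xi^*.\tag{S10}$$
Put $\delta=\xi-\hat\xi$ and $u=X\delta$. Splitting $\delta$ at $\xi^*$ and using (S1), we obtain
$$\|u\|_2\le Cn^{1/4}\ell^2,\qquad\|u\|_4\le C\ell^2,\qquad\|u\|_\infty\le Cn^{-\eta/2}\ell^2.\tag{S11}$$
For $\tilde\theta=(\tilde m,\tilde\Gamma)$, Lemma S1(c,d) and (C2) give
$$|\tilde\theta-\hat\theta|+\|\omega(\tilde\theta)-\omega^\circ\|_2+\|\tilde v\|_\infty\le Cn^{-1/2-\eta/10},\qquad\|\tilde A\|\le C\ell^2/n.\tag{S12}$$

Write $\hat e=d+e$, where $d$ is the conditional mean of $\hat e$. Taylor's formula gives
$$d_i=\hat k_{2i}u_i+\tfrac12\hat k_{3i}u_i^2+O(|u_i|^3),\qquad Ee_i^2=\hat k_{2i}+\hat k_{3i}u_i+\tfrac12\hat k_{4i}u_i^2+O(|u_i|^3).$$
Substitute these into (5). The non-random terms linear in $u$ sum to $\alpha^T\delta$, because $\tilde m=\mathsf m(\tilde\Gamma)$. With $\hat W=\operatorname{diag}(\hat k_{2i})$, we find
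$$\tilde S-\alpha^T\delta=\underbrace{\tilde v^Te+\tfrac12(e^T\tilde Ae-Ee^T\tilde Ae)}_{I}+\underbrace{\tfrac12u^T\{\operatorname{diag}(\omega^\circ)+\hat W\tilde A\hat W\}u}_{II}+III.\tag{S13}$$

The remainder $III$ has four parts:

- the Taylor remainders, bounded by $C|\tilde\theta|\,\|u\|_\infty\|u\|_4^2$;
- the replacement of $\omega(\tilde\theta)$ by $\omega^\circ$, bounded by $\|\omega(\tilde\theta)-\omega^\circ\|_2\|u\|_4^2$;
- the replacement of $d$ by $\hat Wu$ in $d^T\tilde Ad/2$, bounded by $C\|\tilde A\|\,\|u\|_2\|u\|_4^2$;
- the centred term $d^T\tilde Ae$, with standard deviation at most $C\|\tilde A\|\,\|u\|_2$.

Each is $o(n^{-1/2})$ by (S11), (S12) and $|\tilde\theta|\le Cn^{-1/2}$. The same bounds show that $I$ has variance $\hat\sigma_+^2\{1+o(1)\}\asymp n^{-1}$. Lemma S3 then gives $I/\hat\sigma_+\to N(0,1)$. Finally, Lemma S1(c) gives
$$0\le II\le C\ell^2\|u\|_2^2/n.\tag{S14}$$
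Hence the conditional probability that $\hat U<\alpha^T\xi$ is at most $r+o(1)$, uniformly under (S10). A failed check can only improve coverage.

**Part (ii).** By (S9), condition (S10) holds with probability tending to one, uniformly over $\Xi_0$.

**Part (iii).** Let $\xi\in\Xi_1$, and assume (C1) and (C2). If $\|\delta\|_2\le n^{-1/4}\ell$, then $d_2(\xi)\le n^{-1/4}\ell$, so $d_\infty(\xi)\le\epsilon_n$. The corresponding $\xi^*$ has $\|\xi-\xi^*\|_2\le C\epsilon_n$, and (S10) holds.

Otherwise, write $d_i=\bar w_iu_i$. By (S8), $\bar w_i\in[w_--o(1),w_++o(1)]$. Since $Hu=u$, the Kantorovich inequality gives
$$d^THd\ge\frac{(d^Tu)^2}{\|u\|_2^2}\ge\{h_*-o(1)\}\|d\|_2^2.$$
Therefore
$$ET=d^THd-\sum_ih_id_i^2\ge c\|d\|_2^2\ge cn^{1/2}\ell^2,\qquad\operatorname{Var}T\le C(n+\|d\|_2^2).$$
By Chebyshev's inequality, (C3) fails with probability tending to one, uniformly. This proves honesty over $\Xi_1$.

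For non-random $\xi$, apply the sub-Gaussian tail bound to $\xi$ minus its best $s$-term approximation. It gives $d_\infty(\xi)\le\ell d_2(\xi)$ with probability at least $1-2ne^{-c\ell^2}$. The unconditional statement follows.

**Part (i).** Take $\xi=\xi^*=\xi^0$ in (S9). With probability tending to one,
$$\|u\|_2^2\le Cn^{1/2-\eta/2}\ell^2,\qquad\|u\|_\infty\le Cn^{-3\eta/4}\ell.$$
So (C1) holds. Since $|ET|\le\|d\|_2^2=o(n^{1/2})$ and $\operatorname{Var}T\le Cn$, (C3) holds with probability tending to one.

By (S8), the estimated cumulants differ from those at $\xi^0$ by $O(n^{-\eta/4})$. The two objectives thus differ by at most $Cn^{-\eta/4}|\theta|^2$. Lemma S1(a,b) gives
$$|\hat\sigma_+^2-\sigma_+^2|+|\hat\theta-\theta^*|^2\le Cn^{-1-\eta/4}.$$
By Lemma S2, both $\omega(\hat\theta)$ and $X\hat m$ are then within Euclidean distance $Cn^{-1/2-\eta/8}$ of vectors with entries $O(\ell/n)$. Hence (C2) holds.

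By (S14), $II=o(n^{-1/2})$. Expansion (S13) now gives $(\hat U-\alpha^T\xi^0)/\sigma_+\to N(z_r,1)$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Put $\bar\Gamma=\mathcal I^{1/2}\Gamma\mathcal I^{1/2}$ and $g=\frac12\sum_ik_{3i}A_{ii}x_i$. Maximizing (3) over $m$ gives
$$\sigma_\pm^2-\sigma^2=\max_{\bar\Gamma\succeq0}\{\mp\operatorname{tr}(M_0\bar\Gamma)-Q(\bar\Gamma)\},\tag{S15}$$
where
$$Q(\bar\Gamma)=\min_mV(m,\Gamma)=\tfrac12\|\bar\Gamma\|_F^2+\tfrac14\sum_ik_{4i}A_{ii}^2-g^T\mathcal I^{-1}g.$$
By Lemma S1(a), $Q\asymp\|\bar\Gamma\|_F^2$ and $Q=\frac12\|\bar\Gamma\|_F^2\{1+O(\max_ih_i)\}$. If $Q$ is replaced by $a\|\bar\Gamma\|_F^2$, the maximum in (S15) equals $\|(M_0)_\mp\|_F^2/(4a)$. This proves (i).

**Part (ii).** Let $\phi_i=x_ix_i^T/n$, and use the Frobenius inner product. By (i),
$$\sigma_+^2+\sigma_-^2-2\sigma^2\asymp\Big\|\sum_i\omega_i^0\phi_i\Big\|_F^2,\qquad(\omega_i^0)^2\asymp\sigma^2\pi_i\gamma_i^2.$$
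For every $\omega$,
$$\Big\|\sum_i\omega_i\phi_i\Big\|_F^2\le n^{-2}\sum_i\omega_i^2\|Xx_i\|_2^2\le C\sum_i\omega_i^2h_i,$$
which gives the upper bound.

For the lower bound, Assumption 1 implies $\|\langle\phi_1,\phi_2\rangle\|_{L^4}\le C/n$. The operator $\mathcal G=E(\phi_1\otimes\phi_1)$ therefore has $\operatorname{tr}\mathcal G^2\le C/n^2$. Let $q=\lceil n^{1/5}\rceil$. Remove from $\phi_i$ its projection on the top $q$ eigenvectors of $\mathcal G$, or on all of them if there are fewer, and call the result $\phi_i'$.

A symmetric matrix $E_0$ of unit Frobenius norm has nuclear norm at most $n^{1/2}$. So $\langle\phi_i,E_0\rangle$ has sub-exponential norm at most $Cn^{-1/2}$. Consequently,
$$\max_i\|\phi_i-\phi_i'\|_F^2=O_P(q\ell^2/n),\qquad\|\langle\phi_1',\phi_2'\rangle\|_{L^4}\le Cq/n.$$
The second-moment operator $\mathcal G'$ of $\phi_1'$ satisfies $\operatorname{tr}\mathcal G'^4\le(\operatorname{tr}\mathcal G^2)^2/q$.

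Let $R$ be the Gram matrix of the $\phi_i'$ with its diagonal set to zero. Separating four-cycles with distinct indices from those with a repeated index gives
$$E\operatorname{tr}R^4\le n^4\operatorname{tr}\mathcal G'^4+Cn^3(q/n)^4\le C(q^{-1}+q^4/n)\to0.$$
Thus, uniformly in $\omega$,
$$\Big\|\sum_i\omega_i\phi_i\Big\|_F^2\ge\Big\|\sum_i\omega_i\phi_i'\Big\|_F^2\ge\sum_i\omega_i^2\|\phi_i\|_F^2-o_P(1)\|\omega\|_2^2.$$
Finally, $\|\phi_i\|_F\ge c_0h_i$, and the Cauchy–Schwarz inequality gives $\rho^2\le C\sum_i\pi_i\gamma_i^2h_i^2$. This proves (ii).

**Part (iii).** If $\rho=o_P(1)$, then $\sigma_\pm/\sigma\to1$ by (ii). Apply Theorem 2 at level $1-r/2$ to each endpoint.

Conversely, each endpoint of an honest interval is an honest bound at level $1-r$. Theorem 1 gives
$$\Phi(t\sigma_\pm/\sigma-z_{r/2})\le\Phi(t-z_r)+o_P(1)$$
for every fixed $t>0$. Hence $\sigma_\pm/\sigma\le1+(z_{r/2}-z_r)/t+o_P(1)$. Let $t\to\infty$ and use (ii). ∎

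### A.5 Proof of Corollary 4

All responses have the same variance $w$, and $H\mathbf1=\mathbf1$. Thus $\sigma^2=1/(nw)$ and $M_0=\gamma\sigma n^{-1/2}I_p$. By (S15), $\sigma_+=\sigma$ and
$$\frac{\sigma_-^2}{\sigma^2}-1=\frac{\gamma^2}{4n}\sup_{0\ne\bar\Gamma\succeq0}\frac{(\operatorname{tr}\bar\Gamma)^2}{Q(\bar\Gamma)}.\tag{S16}$$

Let $a=(wA_{ii})_i$. Then $\sum_ia_i=\operatorname{tr}\bar\Gamma$ and
$$Q(\bar\Gamma)=\tfrac12\|\bar\Gamma\|_F^2+\tfrac14\gamma_4\|a\|_2^2-\tfrac14\gamma^2\|Ha\|_2^2.$$
For $\bar\Gamma=I_p$, the vector $a$ consists of the leverages. The bilinear form of $Q$ therefore satisfies, uniformly in $\bar\Gamma$,
$$Q(\bar\Gamma,I_p)=q_0\operatorname{tr}\bar\Gamma+o_P(n^{1/2})\|\bar\Gamma\|_F,\qquad q_0=\tfrac14\{2+\kappa(\gamma_4-\gamma^2)\}.$$
Here $q_0>0$, because $\gamma_4\ge\gamma^2-2$ for every distribution.

The Cauchy–Schwarz inequality for $Q$ bounds the supremum in (S16) by $n\kappa/q_0+o_P(n)$, and $\bar\Gamma=I_p$ attains this value to first order. This gives the stated limit.

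For the diagonal program, take $\Gamma=I_p$. Then $\bar\Gamma=\mathcal I$ is well conditioned, so the ratio in (S16) is at least $cp$. Hence $\sigma_{-,d}\ge(1+c)\sigma$. ∎
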